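# Two Theorems on Bandit Problems Whose Idle Arms May Fail

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study independent-armed Bandit problems in which one use reveals an arm's payoff and idle arms fail with a common probability. For every discount factor and every failure probability in (0,1), we prove that (a) with three arms, no continuous index of any finite dimension always determines an optimal action; and (b) when the two parameters are rational and the number of arms is unrestricted, recognizing an optimal action is PSPACE-complete. Both results concern exact optimality, and both extend to discounted search with uncertain recall.

## 1. Introduction and Summary

Banks and Sundaram (1991, Section 4) showed that the index theorem of Gittins and Jones (1974) remains valid if an arm can fail while it is being used. They also gave a two-armed example in which their index is suboptimal because an arm can fail while idle. The second case is the natural one in their labor-market application, since firms close and offers lapse while a worker is employed elsewhere. The example rules out one index. It leaves open whether a better index exists, or any other tractable solution.

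We answer these questions for the simplest arms that involve learning. Each arm pays an unknown constant, which its first use reveals. The discount factor is $\delta\in(0,1)$, and every arm at risk fails with the same probability $\lambda\in(0,1)$ per period. The arms at risk may be all arms, the idle arms, or the idle arms that have already been tried.

Section 2 observes that two arms are misleadingly easy: in the first two of these regimes, the Gittins index at a smaller discount factor is optimal. Section 4 proves the following in all three regimes.

- **Three arms (Theorem 1).** No ranking of individual arms is always optimal. Nor is any rule that sees each prior through finitely many continuous statistics, however it combines them.
- **Many arms (Theorem 2).** For each fixed rational pair $(\delta,\lambda)$, deciding whether a given arm is an optimal initial selection is PSPACE-complete. So, unless P = PSPACE, no index computable in polynomial time is always optimal, even if it may depend on all the other arms.

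The same conclusions hold for the discounted search problem of Weitzman (1979) when recall is uncertain, as in Karni and Schwartz (1977).

Both theorems follow from a representation result, proved in Section 3. Start with identical arms, and ask how good a discovery must be for experimentation to be suspended. When $\lambda=0$, the answer is a single number, the Gittins index. When $\lambda>0$, we construct a Bandit in which this threshold is different in every state. Rare payoffs placed between consecutive thresholds can then give each arm an arbitrary, state-dependent advantage. The linear algebra is that of Ross (1976), who showed that options on an asset whose payoff separates the states span all contingent claims.

Papadimitriou and Tsitsiklis (1999) proved that general restless Bandits are PSPACE-hard. Their reduction designs the motion of the idle arms, whereas here that motion is fixed in advance and only the priors vary. For search problems, NP-hardness is known without recall (Agrawal, Sethuraman and Zhang, 2020), with optional inspection (Fu, Li and Liu, 2023), and with time-varying data (Amanatidis et al., 2024).

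Vanishing options have otherwise been studied mainly through approximation or stationary models. See Chakrabarti et al. (2008), Cygan et al. (2013), Segev (2024), Xu, Ghuge and Perez-Salazar (2026), and the preprint *Pandora's Box with Disappearing Boxes* (2026). In the model of Cygan et al. and Segev each option pays a known reward once, and a common failure probability makes the greedy rule optimal. The difficulty found here therefore comes from the interaction of failure with learning. Banks and Sundaram (1994) proved the non-existence of an optimal scalar index for a different friction, switching costs.

Our results are about exact optimality. The priors we construct have growing supports, and the payoff differences in Theorem 2 are exponentially small. We make no claim about the hardness of approximation.

## 2. Bandit Problems with Failure: A Description

Subsection 2.1 defines the model. Subsection 2.2 recalls the index theorem, and subsection 2.3 treats two arms.

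### 2.1. Notation and Definitions

There are $K$ arms. Arm $k$ has a ***type*** $X_k\ge0$, drawn independently from a finitely supported prior $G_k$. We write $I(a)$ for the point mass at $a$.

In each period $t=0,1,\dots$ the principal either uses one surviving arm and receives its type, or passes and receives zero. An arm that has been used is ***tried***. The principal maximizes the expected sum of rewards, discounted by $\delta\in(0,1)$.

At the end of each period, every arm at risk fails independently with probability $\lambda\in(0,1)$. Failure is permanent and is observed. We consider three regimes:

(F1) Every arm is at risk.

(F2) Every arm is at risk, except the one just used.

(F3) Every tried arm is at risk, except the one just used.

Regime (F1) is the setting of Banks and Sundaram (1991, Section 4.2) with equal failure probabilities. Put $q=1-\lambda$, and let $p$ be the survival probability of the arm just used. Thus $p=q$ under (F1), and $p=1$ otherwise. Let

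$$c=\frac{1-\delta q}{1-\delta p}.$$

A ***position*** records which arms survive, which of these are tried, and the types of the latter. Standard dynamic programming gives an optimal strategy and a value at each position. Since the principal can ignore any arm, a failure never raises the value. We will use one consequence repeatedly:

> (2.1) At a position of value $v$, using a tried arm of type $a$ yields at most $a+\delta v$, and passing yields at most $\delta v$.

In particular, passing is never needed while an arm survives.

### 2.2. The Dynamic Allocation Index

Consider a single arm, and suppose the principal may retire at any time for a terminal reward. The ***dynamic allocation index*** (DAI) of the arm is the least terminal reward at which immediate retirement is optimal.

**Theorem 0** *(Gittins and Jones, 1974). Suppose finitely many arms are independent Markov processes with bounded rewards, each moving only when used, and discounting is geometric. Then it is optimal always to select an arm with the largest DAI.*

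Failure of the arm in use is covered by this theorem, because it can be made part of that arm's motion. Regimes (F1)–(F3) are not.

### 2.3. The Case of Two Arms

In this subsection only, the arms may be general Bayesian arms. Each yields i.i.d. non-negative rewards from an unknown distribution, and the possible means are bounded.

**Proposition 1** *Let $K=2$, and assume (F1) or (F2). While both arms survive, it is optimal to select an arm with the largest DAI, computed without failure at the discount factor $\delta pq$.*

**Proof:** Let $\mu_k$ be the posterior mean of arm $k$. It is a martingale under every strategy. If $k$ is the sole survivor, the value is $\mu_k/(1-\delta p)$.

Suppose $k$ is used while $j$ is idle. The current reward, plus the discounted value from the events in which exactly one arm survives, has expectation

$$\mu_k+\delta\,\frac{p\lambda\mu_k+(1-p)q\mu_j}{1-\delta p}
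=c\mu_k+\frac{\delta(1-p)q}{1-\delta p}(\mu_1+\mu_2).$$

Both arms survive with probability $pq$. The principal therefore maximizes the expected sum of these terms, discounted by $\delta pq$. The martingale $\mu_1+\mu_2$ contributes the same amount under every strategy. Theorem 0 applies to what remains. □

## 3. A Representation Result

Subsection 3.1 describes a problem in which the reward for trying an arm may depend on the state of the other arms. Subsection 3.2 shows that suitable priors reproduce any such problem inside a Bandit.

### 3.1. The Bonus Problem

Fix $K\ge2$, $L\ge1$, and levels $0=y_0<y_1<\dots<y_L$. Let $G_0$ be uniform on these levels. Call a position ***ordinary*** if every surviving tried arm has one of these types. Its ***summary*** is

$$s=(n,f_1,\dots,f_L),$$

where $n$ counts the surviving untried arms, and $f_\ell$ counts the surviving tried arms of type at least $y_\ell$. Tried arms of type zero are irrelevant and are not counted.

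Let $\mathcal S$ be the set of integer vectors with $n\ge0$, $f_1\ge\dots\ge f_L\ge0$, and $n+f_1\le K$. It has at most $(K+1)^{L+1}$ elements. A ***bonus*** is a function $r:\mathcal S\to[-1,1]$ that vanishes when $n\le1$.

Given bonuses $r_1,\dots,r_K$, the ***bonus problem*** is as follows. All arms have the prior $G_0$, and they fail according to the given regime. In each period the principal must try a surviving untried arm, until none is left. Trying arm $k$ at the summary $s$ pays $r_k(s)$. There are no other rewards, and the discount factor is $\delta$.

Let $W_k(x)$ be the optimal payoff in this problem from the position $x$ when arm $k$ is tried first. Put $W(x)=\max_kW_k(x)$, with $W(x)=0$ if $n=0$. These numbers do not depend on the numerical values of the levels.

**Proposition 2** *Fix $\delta,\lambda\in(0,1)$, one of the regimes (F1)–(F3), integers $K\ge2$ and $L\ge1$, and $\beta\in(0,1)$. There exist levels $y_\ell$, and an affine map $r\mapsto G[r]$ from bonuses to priors on one finite set, all with the same mean, with the following property.*

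*Suppose arm $k$ has the prior $G[r_k]$ for each $k$. Then, at every ordinary position $x$ with $n\ge1$, every optimal action of the Bandit tries an untried arm $k$ for which*

$$W_k(x)\ge W(x)-\beta. \tag{3.1}$$

*For fixed $L$ and fixed rational $\delta,\lambda$, and for rational $\beta$ and $r$, the prior $G[r]$ is computable in time polynomial in $K$ and the binary lengths of $\beta$ and $r$.*

### 3.2. Proof of Proposition 2

Steps 1–4 concern the ***subsidized*** Bandit. It differs from the true one in a single respect: the first use of an arm pays $1$ instead of the arm's type. Step 5 removes the subsidy. Remarks on computation assume that $\delta$, $\lambda$ and $L$ are fixed as in the last sentence of the proposition.

**Step 1: Identical arms.**

Put $y_\ell=\eta+\eta^2+\dots+\eta^\ell$, where $\eta>0$ is small enough that $y_L\le(1-\delta)/2$. A further restriction on $\eta$ is made in Step 2.

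At an ordinary position with $n\ge1$, the subsidized value is at least $1$, whatever the priors. By (2.1),

> (3.2) at such a position, every action other than trying an untried arm falls short of the value by at least $(1-\delta)/2$.

Now give all untried arms the prior $G_0$, and let $V(s)$ be the subsidized value. By (3.2), it is optimal to try arms in a fixed order until none is left. Thereafter it is optimal to use the best survivor.

For a function $\phi$ on $\mathcal S$, let $P\phi(s)$ be its expectation after one period in which all the arms counted in $s$ are idle. For $n\ge1$, let $T\phi(s)$ be its expectation after one period in which an untried arm is tried. Then

$$V(s)=1+\delta TV(s)\qquad(n\ge1). \tag{3.3}$$

Order $\mathcal S$ lexicographically. A $T$-transition lowers $n$, and a $P$-transition raises no coordinate, so neither moves up in this order. The matrix $P$ is triangular with positive diagonal, and hence is invertible.

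**Step 2: The thresholds separate the summaries.**

Add to $s$ one ***extra*** tried arm of type $h\ge y_L$, and let $V_h(s)$ be the resulting value. Using the extra arm until it fails, and then continuing optimally, yields

$$R_h(s)=\frac h{1-\delta p}+N(s),\qquad\text{where } N=\delta P[pN+(1-p)V]. \tag{3.4}$$

For $n\ge1$, trying one arm before adopting this plan yields

$$1+\delta T[qR_h+\lambda V](s)=R_h(s)+c\,(\theta(s)-h), \tag{3.5}$$

where the ***threshold*** $\theta(s)$ is defined by

$$c\,\theta(s)=1+\delta T[qN+\lambda V](s)-N(s).$$

We claim that $\theta(s)\le1$, and that

$$\theta(s)=\theta_n+\sum_{\ell=1}^L\eta^\ell Z_{n\ell}(f_\ell), \tag{3.6}$$

where $0<\theta_1<\theta_2<\cdots$, each function $Z_{n\ell}$ is strictly increasing, and none of these depends on $\eta$.

*Regimes (F2) and (F3).* Here $N=0$, so (3.3) gives $c\,\theta=q+\lambda V$. Since $V\le1/(1-\delta)$, we have $\theta\le1$.

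Let $\tau\ge1$ be the first period in which no untried arm survives. Let $Y$ be the largest surviving type in that period, or zero if there is none. Then

$$(1-\delta)V(s)=E[1-\delta^\tau]+E[\delta^\tau Y].$$

The first term depends only on $n$. It is strictly increasing in $n$, because appending an arm to the order never lowers $\tau$ and raises it with positive probability.

For the second term, write $Y=\sum_\ell\eta^\ell\mathbf 1\{Y\ge y_\ell\}$. Let $A_\ell$ be the event that none of the $n$ initially untried arms both has type at least $y_\ell$ and survives to period $\tau$. The initially tried arms are idle until $\tau$, and fail independently of the others. Therefore

$$E[\delta^\tau;\,Y\ge y_\ell]=E[\delta^\tau]-E[\delta^\tau(1-q^\tau)^{f_\ell};\,A_\ell].$$

The event $A_\ell$ has positive probability, since all $n$ types may be zero. So this expression is strictly increasing in $f_\ell$, which proves (3.6).

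*Regime (F1).* Here $c=1$. Let $s^+$ be the random summary obtained from $s$ by revealing the type of one untried arm and counting it as tried. Then $T\phi(s)=E[P\phi(s^+)]$, and (3.4) gives

$$\theta(s)=1+E[N(s^+)]-N(s).$$

Failures do not depend on actions, so we may draw all types and failure dates in advance. Number the untried arms $1,\dots,n$, with the revealed arm last. Let $\tau_0\ge1$ be the first period in which the extra arm is unavailable. Put $\tau_i=\tau_{i-1}+1$ if arm $i$ survives to period $\tau_{i-1}$, and $\tau_i=\tau_{i-1}$ otherwise.

Write $\tau=\tau_{n-1}$. Let $A$ be the event that arm $n$ survives to period $\tau$, and let $Y$ be the largest surviving type in that period.

The reward streams that define $N(s)$ and $N(s^+)$ agree, except in period $\tau$ on the event $A$. There the first stream tries arm $n$ and receives $1$, while the second receives $Y$. Hence

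$$\theta(s)=1-E[\delta^\tau(1-Y);\,A]\le1.$$

This has the form (3.6), with

$$\theta_n=1-E[(\delta q)^{\tau_{n-1}}],\qquad
Z_{n\ell}(f)=E[\delta^\tau;\,A]-E[\delta^\tau(1-q^\tau)^f;\,A\cap A_\ell],$$

where $A_\ell$ is defined as before. Since $\tau_0\ge1$, we have $\theta_1>0$. Since $\tau_n\ge\tau_{n-1}$, strictly with positive probability, $\theta_n$ is strictly increasing. Since $A\cap A_\ell$ has positive probability, $Z_{n\ell}$ is strictly increasing. The claim is proved.

By (3.6), we may now fix $\eta$ so small that

> (3.7) on $\{s:n\ge1\}$, the threshold $\theta$ exceeds $y_L$ and is strictly increasing in the lexicographic order.

The functions $V$ and $N$ solve linear systems of polynomial size. Their matrices do not depend on $\eta$, and their right-hand sides are linear in $1,\eta,\dots,\eta^L$. So the numbers $\theta_n$ and $Z_{n\ell}(f)$ are rationals of polynomial length, and $\eta=2^{-\mathrm{poly}(K)}$ suffices.

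**Step 3: Spanning.**

Put $D_h=V_h-R_h$. We claim that, for $h\ge y_L$,

$$D_h(s)=0\ \text{ if } n=0 \text{ or } \theta(s)\le h,\qquad D_h(s)>0\ \text{ otherwise.} \tag{3.8}$$

The second statement follows from (3.5).

For the first, we may omit two kinds of action from the optimality equation for $V_h$: passing, and using a tried arm other than the extra one. Under (F1), these actions have the same transitions as using the extra arm, and pay no more. Under (F2) and (F3), if one of them is optimal, then (2.1) gives $V_h(s)\le y_L/(1-\delta)\le R_h(s)$, so using the extra arm is optimal too.

By (3.7), the set $\{s: n=0\text{ or }\theta(s)\le h\}$ is closed under $P$ and $T$. On this set, (3.4) and (3.5) show that $R_h$ solves the optimality equation with the remaining actions. That equation has a unique solution, which proves (3.8).

List the summaries with $n\ge1$ in increasing order as $s_1,\dots,s_J$. Let $h_1$ be the midpoint of $y_L$ and $\theta(s_1)$. For $2\le i\le J$, let $h_i$ be the midpoint of $\theta(s_{i-1})$ and $\theta(s_i)$. Put $h_{J+1}=1$ and $h_{J+2}=2$.

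Let $\mathcal F$ be the space of functions on $\mathcal S$ that vanish when $n=0$. By (3.8), $D_{h_i}(s_j)$ is zero for $j<i$ and positive for $j\ge i$. Thus $D_{h_1},\dots,D_{h_J}$ form a basis of $\mathcal F$, while $D_{h_{J+1}}=D_{h_{J+2}}=0$. Also, $P$ maps $\mathcal F$ bijectively onto itself.

It follows that each $\psi\in\mathcal F$ determines, uniquely and linearly, numbers $\sigma_1,\dots,\sigma_{J+2}$ with

$$\delta p\sum_i\sigma_iPD_{h_i}=\psi,\qquad \sum_i\sigma_i=0,\qquad\sum_i\sigma_ih_i=0. \tag{3.9}$$

The first equation fixes $\sigma_1,\dots,\sigma_J$, and the other two fix the last two coordinates. Since $R_h$ is affine in $h$, we have $\sum_i\sigma_iR_{h_i}=0$. Hence

$$\sum_i\sigma_i\,\delta P[pV_{h_i}+(1-p)V]=\psi. \tag{3.10}$$

For $n\ge1$, write $s^-=(n-1,f_1,\dots,f_L)$. Given a bonus $r$, put $\psi(s^-)=r(s)$, and put $\psi=0$ at summaries not of this form. Then $\psi\in\mathcal F$. Let $\sigma_i[r]$ be the corresponding solution of (3.9).

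Choose $\gamma\in(0,1]$ such that $\gamma|\sigma_i[r]|<1/(J+2)$ for all $i$ and all bonuses $r$. For $0<\varepsilon<1/4$, define

$$G^\varepsilon[r]=(1-\varepsilon)G_0+\varepsilon\sum_{i=1}^{J+2}\Big(\frac1{J+2}+\gamma\sigma_i[r]\Big)I(h_i). \tag{3.11}$$

By (3.9), this is a probability distribution whose mean $\bar\mu$ does not depend on $r$. Moreover, $\bar\mu\le y_L+2\varepsilon<1$.

Each $V_{h_i}$ is the value of a discounted decision problem of polynomial size, and can be found by linear programming. So the linear map $\sigma$ and a suitable $\gamma$ are computable in polynomial time.

**Step 4: Perturbing the priors.**

Give arm $k$ the prior $G^\varepsilon[r_k]$. Let $V^\varepsilon(x)$ be the subsidized value, and let $Q_k(x)$ be the optimal subsidized payoff when arm $k$ is tried first. The constants in $O(\cdot)$ below are uniform in the bonuses and the position. For fixed $\delta$ they are polynomial in $K$, because all rewards lie in $[0,2]$.

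We show that there is a function $B$ on $\mathcal S$, vanishing when $n=0$, such that at every ordinary position $x$ with summary $s$,

$$\begin{aligned}Q_k(x)&=V(s)+\varepsilon[B(s)+\gamma W_k(x)]+O(\varepsilon^2),\\ V^\varepsilon(x)&=V(s)+\varepsilon[B(s)+\gamma W(x)]+O(\varepsilon^2).\end{aligned} \tag{3.12}$$

The proof is by induction on $n$. For $n=0$, only the second equation applies, and it is exact.

Let $n\ge1$, and suppose arm $k$ is tried and has type $h_i$. The types of the remaining untried arms can be coupled with draws from $G_0$ so that they differ with probability at most $K\varepsilon$. The discounted continuation value is therefore

$$\delta P[pV_{h_i}+(1-p)V](s^-)+O(\varepsilon).$$

Let $b(s)$ be the average of the leading term over $i=1,\dots,J+2$. By (3.10) and (3.11),

$$Q_k(x)=1+(1-\varepsilon)\,\delta E[V^\varepsilon(x')]+\varepsilon[b(s)+\gamma r_k(s)]+O(\varepsilon^2),$$

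where $x'$ is the next position when the type of arm $k$ is drawn from $G_0$.

The position $x'$ is ordinary and has fewer untried arms. The law of its summary is given by $T$, and does not depend on $k$. Substitute the induction hypothesis, and use (3.3) together with $W_k(x)=r_k(s)+\delta E[W(x')]$. This gives the first equation of (3.12), with

$$B(s)=b(s)-\delta TV(s)+\delta TB(s).$$

By (3.2), maximizing over $k$ gives the second. The errors add over at most $K$ stages of the induction.

**Step 5: Removing the subsidy.**

For small $\pi>0$, define $H>2$ by $\pi H/(1-\delta p)=1-\bar\mu$, and put

$$G[r]=(1-\pi)G^\varepsilon[r]+\pi I(H).$$

Fix an ordinary position and a first action. Let $Q$ be the optimal payoff from that action in the subsidized Bandit of Step 4. Let $\widehat Q$ be the corresponding payoff in the true Bandit with priors $G[r_k]$. We claim that

$$(1-\pi)^KQ\le\widehat Q\le Q. \tag{3.13}$$

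For the upper bound, take any strategy in the true Bandit. An arm of type $H$ yields at most $H/(1-\delta p)$ in expectation, discounted to the date of its discovery. Credit this amount at that date, and disregard the arm's actual rewards. Each trial is then worth

$$(1-\pi)\bar\mu+\frac{\pi H}{1-\delta p}=1-\pi\bar\mu\le1$$

in expectation. In the subsidized Bandit, the principal can imitate the strategy by privately labelling each newly tried arm as "type $H$" with probability $\pi$. Since rewards are non-negative, the imitation earns at least as much.

For the lower bound, follow the optimal subsidized strategy until type $H$ appears, and then use that arm until it fails. Each trial that is reached is worth $1-\pi\bar\mu\ge1-\pi$, and is reached without interruption with probability at least $(1-\pi)^{K-1}$. Every other subsidized reward is collected with probability at least $(1-\pi)^K$. This proves (3.13).

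By (3.2), (3.12) and (3.13), for small $\pi$ every optimal action in the true Bandit tries an untried arm $k$ with

$$\varepsilon\gamma\,[W(x)-W_k(x)]\le O(\varepsilon^2)+O(\pi).$$

Choose $\varepsilon$ small relative to $\gamma\beta$, and then $\pi$ small relative to $\varepsilon\gamma\beta$. This gives (3.1). Both numbers can be chosen independently of the bonuses and with polynomial length. □

## 4. The Two Theorems

### 4.1. Non-Existence of an Optimal Index

A ***$d$-dimensional index*** is a map $\iota$ from finitely supported priors to $\mathbb R^d$ whose restriction to the priors on any fixed finite set is continuous. It may depend on $\delta$, $\lambda$ and the regime. Some regularity is necessary, since a single real number can encode an entire prior.

Write $(G,G',y)$ for the three-armed position in which arms 1 and 2 are untried, with priors $G$ and $G'$, and arm 3 is tried and has type $y$.

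**Theorem 1** *Fix $\delta,\lambda\in(0,1)$ and one of the regimes (F1)–(F3).*

*(a) There are $G,G',y,y'$ such that arm 1 is the only optimal selection at $(G,G',y)$, and arm 2 is the only optimal selection at $(G,G',y')$.*

*(b) For every $d$ and every $d$-dimensional index $\iota$, there are $G,G',y$ with $\iota(G)=\iota(G')$ such that arm 1 is the only optimal selection at $(G,G',y)$, and arm 2 is the only optimal selection at $(G',G,y)$.*

Part (a) excludes every ranking of arms by their own characteristics, continuous or not. Part (b) excludes every rule that sees the untried arms only through $\iota$, even one that knows the third arm exactly.

**Proof:** Apply Proposition 2 with $K=3$, $L=d+1$, and $\beta=1/(d+1)$. Let $s^\ell$ be the summary with two untried arms and one tried arm of type $y_\ell$. For a unit vector $u\in\mathbb R^{d+1}$, define a bonus by $r_u(s^\ell)=u_\ell$ for $\ell=1,\dots,d+1$, and $r_u=0$ elsewhere.

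Consider the position $(G[r_u],G[r_{-u}],y_\ell)$. No bonus is paid after the first trial, so $W_1=u_\ell$ and $W_2=-u_\ell$. By (3.1), arm 1 is the only optimal selection if $2u_\ell>\beta$, and arm 2 is the only one if $2u_\ell<-\beta$.

For (a), take $d=1$ and $u=(1,-1)/\sqrt2$.

For (b), the map $u\mapsto\iota(G[r_u])$ is continuous from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$. By the Borsuk–Ulam theorem, it takes the same value at some pair $u$, $-u$. Some coordinate satisfies $|u_\ell|\ge(d+1)^{-1/2}\ge\beta$. Replacing $u$ by $-u$ if necessary, assume $u_\ell>0$. Take $G=G[r_u]$, $G'=G[r_{-u}]$, and $y=y_\ell$. □

### 4.2. The Complexity of an Optimal Strategy

Theorem 1 leaves room for a rule that examines all the priors in full. The next result shows how hard the task of such a rule is.

**Theorem 2** *Fix rational $\delta,\lambda\in(0,1)$ and one of the regimes (F1)–(F3). The following problem is PSPACE-complete under polynomial-time many-one reductions: given finitely supported priors $G_1,\dots,G_K$, with rational types and probabilities written in binary, decide whether arm 1 is an optimal initial selection. It remains so when all the priors have the same support and the same mean.*

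**Proof:**

**Step 1: Membership.**

Let $\rho(x,a)$ be the expected reward from the action $a$ at the position $x$. The value $v$ satisfies

$$v(x)=\max_a\ \frac{\rho(x,a)+\delta\sum_{x'\ne x}\Pr(x'\mid x,a)\,v(x')}{1-\delta\Pr(x\mid x,a)}. \tag{4.1}$$

Each arm is tried for the first time at most once and fails at most once. So this recursion has depth at most $2K+1$.

The probability $\Pr(x\mid x,a)$ is either zero or $q^j$ with $0\le j\le K$. Hence all coefficients in (4.1) have a common denominator $\Delta$ of polynomial length. Every value is a multiple of $\Delta^{-(2K+1)}$, and is at most the largest type divided by $1-\delta$. Depth-first evaluation therefore computes all the required payoffs exactly in polynomial space.

**Step 2: The reduction.**

It is PSPACE-complete to decide the truth of a quantified Boolean formula in conjunctive normal form (Stockmeyer and Meyer, 1973). Let the variables be $z_1,\dots,z_m$, quantified in that order, and number the clauses $0,\dots,M-1$, where $m,M\ge1$. Introduce a new variable $z_0$, and add the literal $z_0$ to every clause.

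We encode the formula in a bonus problem. The device of treating unused literals as true follows the online matching reduction of Papadimitriou, Pollner, Saberi and Wajc (2021).

Take $L=2$. There is one arm for each literal $z_i$ and $\bar z_i$, $0\le i\le m$, and there are $M$ dummy arms. Thus $K=2m+2+M$. Arm 1 is the literal $z_0$. Trying the arm of a literal represents making that literal false. Put

$$\beta=\tfrac14\,(\delta q^K/3)^K.$$

Call a summary ***intact*** if $n+f_1=K$. This means that no arm has failed and no type zero has appeared. Since $n+f_1$ never increases, intactness cannot be regained once it is lost. All bonuses are zero at summaries that are not intact.

At an intact summary, the current period is $t=f_1$. The following arms are ***permitted***:

| Period | Permitted arms |
|---|---|
| $t=0$ | $z_0$ and $\bar z_0$ |
| $1\le t\le m$, with $z_t$ existential | $z_t$ and $\bar z_t$ |
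| $1\le t\le m$, with $z_t$ universal | $z_t$ if $f_2$ is even; $\bar z_t$ if $f_2$ is odd |
| $m<t\le m+M$ | the dummy arms |
| $t=m+M+1$ | the literals of clause number $f_2 \bmod M$ |
| $t>m+M+1$ | all arms |

An arm that is not permitted has bonus $-1$. A permitted arm has bonus $0$, except that $\bar z_0$ has bonus $-2\beta$ in period $0$. Non-zero bonuses occur only when $n\ge m+1\ge2$, as the definition of a bonus requires.

**Step 3: Solving the bonus problem.**

Whichever arm is tried at an intact summary, there are two intact successors. In one $f_2$ is unchanged, and in the other it rises by one. Each has probability at least $q^K/3$. We consider each initial selection in turn.

*An arm other than $z_0$ or $\bar z_0$.* The payoff is at most $-1\le-4\beta$.

*The arm $\bar z_0$.* The principal can continue with permitted arms, and can use $z_0$ in period $m+M+1$ whatever the clause. The optimal payoff is exactly $-2\beta$.

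*The arm $z_0$, when the formula is true.* The principal follows a winning strategy for the existential variables. On every intact path, each clause then contains an untried literal in period $m+M+1$. The optimal payoff is $0$.

*The arm $z_0$, when the formula is false.* Fix any deterministic continuation. We construct an intact path on which it selects an arm that is not permitted.

Suppose its selections have been permitted so far. The parity of $f_2$ in period $t$ is decided by the outcome of the trial in period $t-1$, after that period's selection has been made. Choose these outcomes so that the universal variables follow a winning strategy for the universal player. Some clause then has all its literals tried by the end of period $m$.

Next, choose the outcomes in periods $m,\dots,m+M$ so that $f_2\bmod M$ is the number of this clause. In period $m+M+1$, no permitted arm is untried.

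The path has at most $K$ transitions, and no bonus is positive. So the payoff is at most $-(\delta q^K/3)^K=-4\beta$.

**Step 4: Conclusion.**

If the formula is true, $z_0$ beats every other initial selection in the bonus problem by at least $2\beta$. If it is false, $\bar z_0$ does so.

Proposition 2 converts the bonuses, in polynomial time, into priors with a common mean. By (3.11) and the choice of $\gamma$, they also have a common support. By (3.1), arm 1 is an optimal initial selection in the resulting Bandit if and only if the formula is true. □

### 4.3. Search with Uncertain Recall

Consider finitely many boxes containing independent, non-negative, finitely supported prizes. In each period, a searcher either pays $\kappa\ge0$ to open a box, or stops and takes one available discovered prize (or zero). At the end of a period in which a box is opened, each prize discovered in an earlier period disappears independently with probability $\lambda$. Disappearances are observed, and the discount factor is $\delta$. For $\lambda=0$, the reservation-value rule of Weitzman (1979) is optimal.

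**Corollary** *For fixed $\delta,\lambda\in(0,1)$ and $\kappa\ge0$, Theorem 1 holds for this search problem, with boxes in place of arms. If these parameters are rational, so does Theorem 2.*

**Proof:** Consider the subsidized Bandit under (F3). If using a tried arm of type $a$ is optimal, then (2.1) bounds the value by $a/(1-\delta)$, so using that arm forever is optimal. This Bandit is therefore the search problem in which each opening pays $1$ and a type $a$ is a prize $a/(1-\delta)$.

Steps 1–4 of subsection 3.2 apply unchanged. In Step 5, let the rare prize $H$ satisfy $\delta\pi H=1+\kappa$. Credit $\delta H$ on its discovery for the upper bound, and take it in the next period for the lower bound. Each opening is then worth $-\kappa+\delta\pi H=1$, and (3.13) follows as before.

Thus Proposition 2 holds for the search problem, and with it Theorem 1 and the reduction in Theorem 2. Membership in PSPACE follows from the same depth-first evaluation, since there are at most $K$ openings. □
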